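\documentclass[twocolumn]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Exponential convergence of recursive least squares without the information matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that recursive least squares with forgetting factor converges exponentially for persistently excited multiple-output systems. It works directly on the covariance recursion and needs no Lyapunov function, information matrix or matrix inversion lemma.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Under persistent excitation and without noise, recursive least squares with forgetting factor (RLSFF) identifies a constant parameter exponentially fast. Johnstone, Johnson, Bitmead and Anderson \cite{JJBA} proved this for a single output. Br\"uggemann and Bitmead \cite[Theorem~3]{BB} proved it for several weighted outputs. They combine a Lyapunov computation with a lower bound on the information matrix, which is the inverse of the covariance matrix $P_k$. Lyapunov methods also cover more general forgetting schemes \cite{LB}.

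The simplest earlier proof we know is that of Goel, Bruce and Bernstein \cite[Theorem~7]{GBB}; see also \cite[Theorem~2]{BGB}. It is written for unit output weights, to which the weighted case reduces by scaling. Starting from the algorithm as stated in \cite{BB}, it needs two preliminary matrix identities. One is the recursion for $P_k^{-1}$, obtained from the matrix inversion lemma \cite[Proposition~1]{GBB}. The other expresses the gain through the updated covariance \cite[Theorems~1 and~2]{GBB}. Together they give a closed form for the error \cite[(14)]{GBB}. Finally, $P_k$ is bounded by inverting the lower bound of \cite{JJBA} on $P_k^{-1}$ \cite[Proposition~4]{GBB}.

This note keeps the plan of \cite{GBB}, a closed form and a bound on $P_k$, but removes both identities. The closed form requires no calculation, because the algorithm multiplies the error and the scaled covariance by the same matrix. The bound comes from minimizing one quadratic function and taking a trace. The closed form and the resulting rate are those of \cite{GBB}, and summing over one excitation window is the idea of \cite{JJBA}. The minimization is the classical control interpretation of the Riccati equation, which goes back to Kalman's duality \cite{K}. Our contribution is only the more direct proof assembled from these ingredients.

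\section{Main results}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $|x|_M^2=x^\top Mx$. Symmetric matrices are compared in the positive semidefinite order.

Let the outputs $y_{k+1}\in\R^n$ be generated by
\begin{align}\label{eq:system}
y_{k+1}=\psi_k^\top\theta,\qquad k\geq0,
\end{align}
with known regressors $\psi_k\in\R^{m\times n}$ and unknown $\theta\in\R^m$. Fix $\lambda\in(0,1)$, an initial estimate $\hat\theta_0$, and symmetric positive definite matrices $T\in\R^{n\times n}$ and $P_{-1}\in\R^{m\times m}$. With $D_k=\lambda T+\psi_k^\top P_{k-1}\psi_k$, the RLSFF algorithm of \cite{BB} is
\begin{align}
\hat\theta_{k+1}&=\hat\theta_k+P_{k-1}\psi_kD_k^{-1}\big(y_{k+1}-\psi_k^\top\hat\theta_k\big),\label{eq:theta}\\
\lambda P_k&=\big(I-P_{k-1}\psi_kD_k^{-1}\psi_k^\top\big)P_{k-1}.\label{eq:P}
\end{align}

\begin{defn}
We call $\{\psi_k\}$ persistently exciting (PE) if there are an integer $S\geq0$ and constants $\alpha,\beta>0$ with
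\begin{align}\label{eq:PE}
\alpha I\leq\sum_{i=j}^{j+S}\psi_i\psi_i^\top\leq\beta I\qquad\text{for all }j\geq0.
\end{align}
\end{defn}

Only the lower bound will be used. We first read \eqref{eq:P} as the value of a minimization problem.

\begin{lem}\label{lem:min}
For every $k\geq0$, the matrix $P_k$ is well defined, symmetric and positive semidefinite, and for all $x\in\R^m$
\begin{align}\label{eq:min}
\lambda|x|^2_{P_k}=\min_{u\in\R^n}\Big\{|x-\psi_ku|^2_{P_{k-1}}+\lambda|u|_T^2\Big\}.
\end{align}
\end{lem}
\begin{pf}
Assume inductively that $P_{k-1}=P_{k-1}^\top\geq0$. Then $D_k>0$, so \eqref{eq:P} defines a symmetric $P_k$. With $b=\psi_k^\top P_{k-1}x$, the expression in braces is
\begin{align*}
|x|^2_{P_{k-1}}-2u^\top b+u^\top D_ku.
\end{align*}
Its minimum is $|x|^2_{P_{k-1}}-b^\top D_k^{-1}b$, which equals $\lambda|x|^2_{P_k}$ by \eqref{eq:P}. Both terms in the braces are nonnegative, so $P_k\geq0$.\hfill$\blacksquare$
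\end{pf}

We now turn to the estimation error $\tilde\theta_k=\theta-\hat\theta_k$. Since $\lambda^{2k}\leq\lambda^k$, the next statement contains \cite[Theorem~3]{BB}, which has the factor $\lambda^k$ and the range $k\geq S$.

\begin{thm}\label{thm:main}
If $\{\psi_k\}$ is PE, there is a $\gamma>0$ such that, for every $\tilde\theta_0$ and every $k\geq0$,
\begin{align*}
|\tilde\theta_k|^2\leq\gamma\lambda^{2k}|\tilde\theta_0|^2.
\end{align*}
\end{thm}
\begin{pf}
We bound $P_k$ and then express the error through it.

\textit{Part I}:
Choosing first $u=0$ and then $x=\psi_ku$ in \eqref{eq:min} gives
\begin{align}\label{eq:two}
\lambda P_k\leq P_{k-1},\qquad \psi_k^\top P_k\psi_k\leq T.
\end{align}
Let $k\geq S$ and $k-S\leq i\leq k$. The first inequality gives $\lambda^SP_k\leq P_i$, and the second then gives $\psi_i^\top P_k\psi_i\leq\lambda^{-S}T$. Since $\tr(AB)\geq0$ for $A,B\geq0$, condition \eqref{eq:PE} yields
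\begin{align}\label{eq:trace}
\alpha\tr P_k\leq\sum_{i=k-S}^{k}\tr\big(\psi_i^\top P_k\psi_i\big)\leq\frac{S+1}{\lambda^S}\tr T.
\end{align}
As $\|P_k\|\leq\tr P_k$, the number $c=\sup_{k\geq-1}\|P_k\|$ is finite.

\textit{Part II}:
By \eqref{eq:system}--\eqref{eq:P}, passing from $k$ to $k+1$ multiplies both $\tilde\theta_k$ and $\lambda^kP_{k-1}$ on the left by $I-P_{k-1}\psi_kD_k^{-1}\psi_k^\top$. Hence the identity
\begin{align}\label{eq:closed}
\tilde\theta_k=\lambda^kP_{k-1}P_{-1}^{-1}\tilde\theta_0,
\end{align}
which is trivial for $k=0$, holds for all $k\geq0$. The claim follows with $\gamma=c^2\|P_{-1}^{-1}\|^2$.\hfill$\blacksquare$
\end{pf}

\begin{rem}
The argument also gives explicit constants. By \eqref{eq:two} for $k<S$ and \eqref{eq:trace} for $k\geq S$,
\begin{align*}
c\leq\lambda^{-S}\max\big\{\|P_{-1}\|,\ \alpha^{-1}(S+1)\tr T\big\}.
\end{align*}
To recover the constant displayed in the proof in \cite{BB}, put $v=P_{-1}^{-1}\tilde\theta_0$. For $0\leq i<k$, identity \eqref{eq:closed}, the Cauchy--Schwarz inequality and \eqref{eq:two} give
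\begin{align*}
|\psi_i^\top\tilde\theta_k|^2&\leq\lambda^{2k}\|\psi_i^\top P_{k-1}\psi_i\|\,|v|^2_{P_{k-1}}\\
&\leq\lambda^{i+1}\|T\|\,|v|^2_{P_{-1}}.
\end{align*}
For $k>S$, summing over $k-S-1\leq i<k$ and using \eqref{eq:PE} gives $|\tilde\theta_k|^2\leq\gamma_0\lambda^k|\tilde\theta_0|^2$ with precisely that constant,
\begin{align*}
\gamma_0=\frac{\|T\|\,\|P_{-1}^{-1}\|}{\alpha}\cdot\frac{\lambda^{-(S+1)}-1}{\lambda^{-1}-1}.
\end{align*}
At $k=S$ this particular value can be too small. For example, $m=n=1$, $S=0$, $\psi_k=T=\alpha=1$ and $P_{-1}=2$ give $\gamma_0=1/2$, whereas $k=0$ requires a constant of at least $1$.
\end{rem}

\begin{rem}
The proof applies even when the information matrix does not exist. Let $T\geq0$ be possibly singular, and read $D_k^{-1}$ as the Moore--Penrose inverse. If $D_ku=0$, then $|\psi_ku|^2_{P_{k-1}}=0$, so $P_{k-1}\psi_ku=0$ and $u^\top b=0$. Thus $b$ lies in the range of $D_k\geq0$, and the formula for the minimum in Lemma~\ref{lem:min} remains valid. The proof of Theorem~\ref{thm:main} is unchanged, although $P_k$ may now be singular. For $T=0$, \eqref{eq:trace} and \eqref{eq:closed} give $\tilde\theta_k=0$ for $k>S$. This is the familiar finite termination of the orthogonalized projection algorithm \cite{GS}.
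\end{rem}

\section{Conclusion}
Exponential convergence of RLSFF for multiple outputs can be read from the two update equations as they stand. The error evolves exactly as $\lambda^kP_{k-1}$ does, and one window of excitation bounds the trace of the covariance.

\end{document}
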